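\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Rates for Learning Linearized Models from Nonlinear Systems under Arbitrary Initialization Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
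The linearization of a noisy nonlinear system at an equilibrium can be learned with error $N^{-1/4}$ from $N$ experiments that start arbitrarily close to it. We determine the best achievable error when experiments must start elsewhere, but may last several steps and use feedback. The process noise is Gaussian and may have any nonzero rank. For every bounded feasible region, and every system whose noise-free equations are sufficiently smooth, one algorithm matches up to a constant a lower bound that holds even for a learner who is told those equations. For real-analytic systems with semialgebraic constraints, either consistent learning is impossible or the optimal error is $N^{-1/(4+\kappa)}$ up to logarithms, with $\kappa$ rational. For regular systems there are no logarithms, and $\kappa$ is an explicit integer: the number of noise coordinates that feedback must leave to chance on the way to the equilibrium. The same invariant gives the optimal rate from a single trajectory without resets. For a generic system with $n$ states, $p$ inputs, $r$ noise channels and nearly linear noise-free equations, it then equals $r\lfloor n/(r+p)\rfloor+\min\{r,\,n\bmod(r+p)\}$.
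\end{abstract}

\section{Introduction}\label{sec:intro}

Many controllers are designed from the linearization of a plant at an operating point. When the plant is unknown, this linearization has to be estimated from data, and only data collected near the operating point say anything about it. The difficulty is that the operating point is often a place where the plant cannot be put.

Most finite sample guarantees address other questions. For linear systems, rank-deficient noise can make the sample complexity exponential in the dimension, but the dependence on the sample size $N$ remains parametric \cite{tsiamis}. Parametric rates also hold for nonlinear systems with known features, under active \cite{mania,wagenmaker} or random \cite{musavi} exploration. Nonparametric results such as \cite{ziemann} control an average prediction error, which does not determine a derivative at a prescribed point. The paper \cite{sarker} estimates a linear part from one trajectory, under Lipschitz and further structural conditions on the unmodeled terms.

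The closest work is that of Xin, She, Dou, Chiu and Sundaram \cite{xin25}, which extends \cite{xin23}. They assume a quadratic bound on the Taylor remainder and run one-step experiments from a feasible region $S$. If $S$ is a neighborhood of the equilibrium, they obtain the rate $N^{-1/4}$. If $S$ is away from it, their bound contains a term that does not vanish with $N$. They avoid longer experiments because the noise carries the state away, and they observe that least squares on a single randomly excited trajectory stalls. This leaves open what longer, well-designed experiments can achieve.

Two classical rates suggest the range of possible answers. In regression, a gradient is estimated at the rate $N^{-1/4}$ when the covariates are chosen freely, and at the rate $N^{-1/(4+n)}$ when they have a positive density on $\R^n$ \cite{stone}. A control system fits neither model. Noise typically enters only some equations, such as force balances but not kinematics. The input can correct some of its effects and not others, and which ones depends on the unknown dynamics.

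Our contributions are the following.
\begin{itemize}
\item We characterize the optimal error, system by system, as the value of an experiment design problem, and give one algorithm that attains it (Theorem~\ref{thm:main}). The bounds match up to constants in both the sample size and the confidence level. No stability or controllability is assumed.
\item For real-analytic systems we prove a dichotomy: the error either stays bounded away from zero or decays with a rational exponent (Theorem~\ref{thm:analytic}).
\item For regular systems we compute the exponent from a recursion of null-controllable sets (Theorem~\ref{thm:regular}). We then obtain the optimal rate for a single trajectory (Theorem~\ref{thm:single} and Proposition~\ref{prop:lower}).
\end{itemize}

Several tools are borrowed. The thresholded alternative in our lower bound comes from approximately linear models \cite{sacks}; see \cite{roll} for related estimators in identification. Two-point benchmarks come from \cite{donoho,cai}, and the determinant argument in Lemma~\ref{lem:dual} from \cite{kiefer}. The analysis of optimism follows the idea of the eluder dimension \cite{russo}, and bounded cumulative error in noise-free learning of smooth functions goes back to \cite{kimber}. The set recursion is in the spirit of geometric control \cite{wonham}. Rational exponents were recently obtained from semialgebraic geometry for regret in adaptive LQG control \cite{liu}.

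Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:problem} describes the problem and the algorithms. Section~\ref{sec:analysis} contains the results, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendix.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A'$ for the transpose, and $\lambda_{\min}$ for the smallest eigenvalue. The vectors $e_a$ form the standard basis, $Dg$ is the Jacobian of $g$, and $a_+=\max\{a,0\}$. Superscripts as in $z^y$ and $z^u$ denote blocks of a vector. The letters $c,C$ denote positive constants that may change from line to line and never depend on the sample size. We write $a\asymp b$ if $cb\le a\le Cb$. All sets, maps and decision rules are Borel.

\section{Problem Formulation and System Identification Algorithm}\label{sec:problem}

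Let $x_k\in\R^n$ be the state and $u_k\in\R^p$ the input, both measured exactly. Put $z_k=(x_k,u_k)\in\R^d$, with $d=n+p$. The next state is $f(z_k)$ plus Gaussian noise whose covariance is known and has rank $r\ge1$. After a linear change of coordinates, $x=(y,\xi)\in\R^m\times\R^r$ with $m=n-r$, $f=(g,v)$, and
\begin{equation}\label{eq:sys}
y_{k+1}=g(z_k),\qquad \xi_{k+1}=v(z_k)+w_k,
\end{equation}
where the $w_k$ are independent $\mathcal N(0,\sigma^2I_r)$ vectors. Both $g$ and $v$ are unknown. Full-rank noise is the case $m=0$. We assume $f(0)=0$ and want to estimate $\Theta=[A\ \ B]=Df(0)$.

The experiments are constrained by a horizon $T\ge1$ and by nonempty bounded sets $S\subset\R^d$, $U\subset\R^p$ and $V\subset\R^r$, with $\vol V>0$. An experiment starts at a chosen $z_0\in S$, uses inputs $u_k\in U$ for $k\ge1$, and makes at most $T$ transitions. It is shut down as soon as $\xi_k\notin V$ for some $k\ge1$. An \emph{algorithm} performs $N$ experiments and returns an estimate $\hat\Theta$. Each of its decisions may be randomized and may depend on everything observed so far. The experiments of \cite{xin25} correspond to $T=1$.

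Fix a closed cube $\Omega\subset\R^d$ centered at the origin.

\begin{assumption}\label{ass:rem}
We have $\|\Theta\|\le\beta$, and $\|f(z)-\Theta z\|\le\beta\|z\|^2$ for all $z\in\Omega$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For a known integer $t>d/2$ and a known $L$, the map $g$ belongs to the class $\cG$ of $C^t$ maps $\Omega\to\R^m$ with the following two properties. All partial derivatives of order at most $t$ are bounded by $L$. All choices of $z_0\in S$, $\xi_k\in V$ and $u_k\in U$ keep $z_0,\dots,z_{T-1}$ in $\Omega$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:rem} is the remainder condition of \cite{xin25}, imposed on the region that experiments can visit. It holds for every $C^2$ system. Assumption~\ref{ass:smooth} concerns only the noise-free equations, so it imposes no smoothness under full-rank noise. Every smooth $g$ on $\R^d$ satisfies it with $\Omega$ and $L$ large enough. Section~\ref{ex:smooth} shows that smoothness proportional to $d$ is necessary for our main theorem.
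\end{remark}

\begin{definition}\label{def:design}
A \emph{design} uses a seed $\alpha$, uniform on $[0,1]$. It consists of rules $z_0=\pi_0(\alpha)\in S$ and $u_k=\pi_k(\alpha,\xi_1,\dots,\xi_k)\in U$, and a time $\tau\in\{0,\dots,T-1,\infty\}$ such that the event $\{\tau=k\}$ is determined by $(\alpha,\xi_1,\dots,\xi_k)$. The \emph{selected point} is $\zeta=z_\tau$ if $\tau<\infty$, and $\zeta=0$ otherwise. Under the \emph{reference law} $\Prob_g$, the $\xi_k$ with $k\ge1$ are uniform on $V$, independent of each other and of $\alpha$, and $y_{k+1}=g(z_k)$.
\end{definition}

Using the seed, designs can be mixed. They can also be \emph{thinned}, meaning that the selection is cancelled with a given probability. For $M>0$, call a design \emph{feasible} if $M\E_g\|\zeta\|^4\le1$, and call $\lambda_{\min}(M\E_g\zeta\zeta')$ its \emph{value}. Define
\begin{equation}\label{eq:Lambda}
\Lambda_g(M)=\sup\big\{\lambda_{\min}(M\E_g\zeta\zeta'):\ M\E_g\|\zeta\|^4\le1\big\},
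\qquad \eps_g(M)=\frac{1}{\sqrt{1+\Lambda_g(M)}}.
\end{equation}
Thus $\Lambda_g$ is the largest excitation available within a fixed budget for the squared Taylor remainders. It does not depend on $v$.

Fix $\delta\in(0,1/8]$, and set
\[
\lambda=\log(1/\delta),\qquad M=N/\lambda .
\]
By the Arzel\`a--Ascoli theorem, $\cG$ contains a finite $1/N$-net $\cG_N$ for the uniform norm. For each $\tilde g\in\cG_N$, fix a design that is feasible for $\tilde g$ and has value at least $\Lambda_{\tilde g}(M)/2$.

\begin{algorithm}[H]
\caption{Data Acquisition}\label{alg:data}
\begin{algorithmic}[1]
\For{$i=1,\dots,N$}
\State Among the remaining models in $\cG_N$, let $g_i$ be one whose design has the largest value.
\State Run this design on the system, feeding the measured $\xi_k$ into its rules.
\State If time $\tau$ is reached without shutdown, record $(\zeta_i,x_i^+)=(z_\tau,x_{\tau+1})$ and end the experiment. Otherwise record $(\zeta_i,x_i^+)=(0,0)$.
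\State Delete every $\tilde g$ with $\|\tilde g(z_k)-y_{k+1}\|>1/N$ at some observed transition.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{System Identification Using the Selected Transitions}\label{alg:ls}
\begin{algorithmic}[1]
\State Form $Z=[\zeta_1\ \cdots\ \zeta_N]$ and $X=[x_1^+\ \cdots\ x_N^+]$.
\State Return $\hat\Theta=XZ'(ZZ'+\lambda I)^{-1}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg:ls} is the regularized least squares estimator used in \cite{xin25}; only the data differ. Algorithm~\ref{alg:data} acts as if the most favorable remaining model were true. Either it collects the data that this model promises, or the model makes a prediction error. We will show that the squares of these errors have a bounded sum.
\end{remark}

\section{Theoretical Analysis}\label{sec:analysis}

Section~\ref{sec:inter} collects the lemmas, and Section~\ref{sec:main} derives the theorems from them. Assumptions~\ref{ass:rem} and~\ref{ass:smooth} are in force throughout. In Lemmas~\ref{lem:dual}--\ref{lem:pe} and Theorem~\ref{thm:main}, the constants depend only on $d,T,t,L,\beta,\sigma,\Omega$ and $V$. Elsewhere they may also depend on the system and on the other constraints.

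\subsection{Intermediate results}\label{sec:inter}

We first compare the reference law with the real one. Since $v$ is bounded on $\Omega$, the conditional density of $\xi_{k+1}$ lies between two positive constants on $V$. Hence, for any design, any $k<T$ and any function $F\ge0$ of $(\alpha,\xi_1,\dots,\xi_k)$,
\begin{equation}\label{eq:compare}
c\,\E_gF\ \le\ \E\big[F\,\mathbf 1\{\xi_1,\dots,\xi_k\in V\}\big]\ \le\ C\,\E_gF,
\end{equation}
where the middle expectation refers to the system \eqref{eq:sys}.

For $\theta\in\R^d$, define
\[
\psi_\theta(z)=\operatorname{sign}(\theta'z)\big(|\theta'z|-\|z\|^2\big)_+,\qquad
H(\theta)=\sup_{\text{designs}}\E_g\psi_\theta(\zeta)^2,\qquad
\underline H(\eps)=\inf_{\|\theta\|=\eps}H(\theta).
\]
Then $|\psi_\theta(z)-\theta'z|\le\|z\|^2$ and $|\psi_\theta|\le\|\theta\|^2/4$, and $\psi_\theta$ vanishes for $\|z\|\ge\|\theta\|$. The first lemma says that a good design exists exactly when every $\psi_\theta$ can be detected.

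\begin{lemma}\label{lem:dual}
Let $\eps,M>0$. If $M\underline H(\eps)>1$, then $\Lambda_g(M)\ge1/(d\eps^2)$. If $M\underline H(\eps)\le1$, then $\Lambda_g(M)\le4/\eps^2$.
\end{lemma}

The next lemma bounds the cost of not knowing $g$.

\begin{lemma}\label{lem:width}
Let $t>d/2$, and let $\Delta_1,\dots,\Delta_N:\Omega\to\R$ be $C^t$ functions whose derivatives of order at most $t$ are bounded by $2L$. If $a_1,\dots,a_N\in\Omega$ satisfy $|\Delta_i(a_l)|\le1/N$ for all $l<i$, then $\sum_i\Delta_i(a_i)^2\le C$.
\end{lemma}

\begin{lemma}\label{lem:pe}
With probability at least $1-\delta/2$, the data from Algorithm~\ref{alg:data} satisfy
\[
ZZ'+\lambda I\succeq c\lambda\,\eps_g(M)^{-2}I,\qquad \sum_{i=1}^N\|\zeta_i\|^4\le C\lambda .
\]
\end{lemma}

The remaining lemmas serve to evaluate $\eps_g$.

\begin{lemma}\label{lem:tame}
Let $g$ be real-analytic on a neighborhood of $\Omega$, and let $S,U,V$ be semialgebraic. Either $\underline H(\eps)=0$ for all small $\eps$, or there is a rational $\kappa\ge0$ such that, for all small $\eps$,
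\[
c\,\eps^{4+\kappa}\le\underline H(\eps)\le C\eps^{4+\kappa}\log^{r(T-1)}(1/\eps).
\]
\end{lemma}

\begin{lemma}\label{lem:ball}
Fix $\kappa\ge0$.

(a) If $\Prob_g(\tau<\infty,\ \|\zeta\|\le h)\le Ch^\kappa$ for every design and all small $h$, then $\eps_g(M)\ge cM^{-1/(4+\kappa)}$ for large $M$.

(b) If for each $a\le d$ and all small $h$ some design has $\Prob_g\big(\|\zeta-he_a\|\le h/(2\sqrt d)\big)\ge ch^\kappa$, then $\eps_g(M)\le CM^{-1/(4+\kappa)}$ for large $M$.
\end{lemma}

Now suppose that $g$ is $C^1$ on all of $\R^d$. Starting from $\cZ_0=\{0\}\subset\R^d$, define
\begin{equation}\label{eq:flag}
\cX_i=\{z^x:z\in\cZ_i\},\qquad \cY_i=\{z^y:z\in\cZ_i\},\qquad \cZ_{i+1}=g^{-1}(\cY_i).
\end{equation}
The set $\cZ_i$ consists of the points from which the origin is reached in $i$ steps for some values of the input and the noise. These sets increase with $i$, because $g(0)=0$. When they are manifolds, put
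\begin{equation}\label{eq:kappa}
\ell_i=r-\dim\cX_i+\dim\cY_i,\qquad \kappa_j=\ell_0+\dots+\ell_{j-1},\qquad \kappa_0=0 .
\end{equation}
Given $y\in\cY_i$, the number $\ell_i$ counts the coordinates of $\xi$ that must take prescribed values for $(y,\xi)$ to lie in $\cX_i$.

\begin{definition}\label{def:reg}
The map $g$ is \emph{regular to depth $j$} if $Dg\,Dg'\succeq cI$ on $\R^d$ and the following hold for each $i<j$.

(i) The sets $\cZ_i,\cX_i,\cY_i$ are embedded $C^1$ submanifolds, and the coordinate projections $\cZ_i\to\cX_i\to\cY_i$ are submersions.

(ii) For all $y\in\R^m$, all $h>0$ and all unit cubes $Q\subset\R^r$, we have $\vol\{\xi\in Q:\dist((y,\xi),\cX_i)\le h\}\le Ch^{\ell_i}$.
\end{definition}

\begin{lemma}\label{lem:reg}
(a) Every surjective linear map $g$ is regular to every depth.

(b) For every $G\in\R^{m\times d}$ outside a proper algebraic subset there is $\eta>0$ with the following property. Every $C^1$ map $g$ with $g(0)=0$ and $\sup\|Dg-G\|\le\eta$ is regular to every depth. It has $\cX_i=\R^n$ when $i(r+p)\ge n$, and
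\begin{equation}\label{eq:generic}
\ell_i=\min\big\{r,\ (n-i(r+p))_+\big\}.
\end{equation}
\end{lemma}

The last two lemmas show that feedback can bring the system within $h$ of the origin with probability of order $h^{\kappa_j}$, and no more.

\begin{lemma}\label{lem:upper}
Let $g$ be regular to depth $j$. Allow experiments of any length, with no constraint on $u_k$ or $\xi_k$.

(a) If $\|z_k\|\le h$, then $\dist(z_{k-i},\cZ_i)\le Ch$ for $0\le i\le\min\{k,j\}$.

(b) Number the transitions made by any algorithm consecutively. For each $s$, the probability that transition $s$ starts within $h$ of the origin, and follows at least $j$ transitions of the same experiment, is at most $Ch^{\kappa_j}$.
\end{lemma}

An \emph{interior path} of length $j$ is a sequence $\bar z_0,\dots,\bar z_j$ with $\bar z_j=0$, $\bar y_{k+1}=g(\bar z_k)$, and $(\bar\xi_k,\bar u_k)$ in the interior of $V\times U$ for $k\ge1$. A \emph{variation} along it is a sequence $s_0,\dots,s_j\in\R^d$ with $s_{k+1}^y=Dg(\bar z_k)s_k$.

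\begin{lemma}\label{lem:steer}
Let $g$ be regular to depth $j$. Fix an interior path of length $j$, a variation along it, and $\eta>0$. There are $\rho,c>0$ such that the following holds for all small $h$. If $a_0\in\cZ_j$, $\|a_0-\bar z_0\|\le\rho$ and $z_0=a_0+hs_0$, then suitable input rules, depending measurably on $a_0$, give
\[
\Prob_g\big(\|z_j-hs_j\|\le\eta h\big)\ge ch^{\kappa_j}.
\]
\end{lemma}

\subsection{Main Results}\label{sec:main}

The first theorem identifies $\eps_g$ as the optimal error for each individual system.

\begin{theorem}\label{thm:main}
Let $N\ge1$, $\delta\in(0,1/8]$ and $M=N/\log(1/\delta)$. For every $f=(g,v)$ satisfying Assumptions~\ref{ass:rem} and~\ref{ass:smooth}, the following hold.

(a) With probability at least $1-\delta$, Algorithms~\ref{alg:data} and~\ref{alg:ls} give
\[
\|\hat\Theta-\Theta\|\le C\,\eps_g(M).
\]

(b) For each $b\in(0,c]$ there is a system $f_1=(g,v_1)$ that satisfies Assumption~\ref{ass:rem} with $\beta+b$, has $\sup\|f_1-f\|\le b\,\eps_g(M)^2$, and has the following property. Every algorithm, even one that knows $f$ and $f_1$, has error at least $b\,\eps_g(M)/(2\sqrt d)$ with probability at least $\delta$ under one of these two systems.
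\end{theorem}

\begin{proof}
(a) Write $X=\Theta Z+R+W$. Column $i$ of $R$ is $f(\zeta_i)-\Theta\zeta_i$. Column $i$ of $W$ is the noise of the selected transition, or zero if there is none. With $Q=ZZ'+\lambda I$, we have $\hat\Theta-\Theta=(-\lambda\Theta+RZ'+WZ')Q^{-1}$. Since $\|Z'Q^{-1/2}\|\le1$ and $\|Q^{-1/2}\|\le\lambda^{-1/2}$,
\begin{equation}\label{eq:error}
\|\hat\Theta-\Theta\|\le\Big(\underbrace{\sqrt\lambda\,\|\Theta\|}_{\text{regularization}}+\underbrace{\|R\|}_{\text{nonlinearity}}+\underbrace{\|WZ'Q^{-1/2}\|}_{\text{noise}}\Big)\|Q^{-1/2}\| .
\end{equation}
On the event of Lemma~\ref{lem:pe}, $\|R\|^2\le\beta^2\sum_i\|\zeta_i\|^4\le C\lambda$ and $\|Q^{-1/2}\|\le C\eps_g(M)/\sqrt\lambda$.

Algorithm~\ref{alg:data} never uses $\xi_{\tau+1}$ in a decision. Given $Z$, the noises of the selected transitions are therefore independent Gaussian vectors. Each row of $WZ'Q^{-1/2}$ is then centered Gaussian with covariance at most $\sigma^2I$. So the noise term is at most $C\sqrt\lambda$ with probability at least $1-\delta/2$, and (a) follows.

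(b) Let $\eps=\eps_g(M)/\sqrt d$. Since $1/(d\eps^2)>\Lambda_g(M)$, Lemma~\ref{lem:dual} gives $M\underline H(\eps)\le1$. Choose $\theta$ with $\|\theta\|=\eps$ and $MH(\theta)\le2$, and put $f_1=f+b\psi_\theta e_n$. This changes only a noisy equation, and it changes the linearization by $b\eps$ in norm. The stated bounds on $f_1$ follow from those on $\psi_\theta$.

By the chain rule, the Kullback--Leibler divergence between the two laws of the data is
\begin{equation}\label{eq:kl}
\mathrm{KL}=\frac{1}{2\sigma^2}\,\E\sum\|f_1(z)-f(z)\|^2 .
\end{equation}
Here the expectation is under $f$, and the sum is over the starting points of all transitions. Condition on the algorithm's randomness and on the first $i-1$ experiments. Its rules in experiment $i$, together with the selection of $z_k$ if it makes a transition at time $k$, form a design. By \eqref{eq:compare}, each of the at most $NT$ terms in \eqref{eq:kl} has expectation at most $Cb^2H(\theta)$. Hence $\mathrm{KL}\le Cb^2\lambda$. For small $b$ this is at most $\lambda/3\le\log(1/(4\delta))$. By Lemma~\ref{lem:aux}(a), the two error probabilities sum to at least $2\delta$.
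\end{proof}

\begin{theorem}\label{thm:analytic}
Let $g$ be real-analytic on a neighborhood of $\Omega$, and let $S,U,V$ be semialgebraic. Either $\inf_M\eps_g(M)>0$, or there is a rational $\kappa\ge0$ such that, for large $M$,
\[
c\,\big(M\log^{r(T-1)}M\big)^{-1/(4+\kappa)}\le\eps_g(M)\le C\,M^{-1/(4+\kappa)} .
\]
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:tame}. If $\underline H(\eps)=0$ for some $\eps>0$, then $\Lambda_g$ is bounded by Lemma~\ref{lem:dual}. Otherwise, apply the first part of Lemma~\ref{lem:dual} with $\eps=CM^{-1/(4+\kappa)}$, and the second part with $\eps=c(M\log^{r(T-1)}M)^{-1/(4+\kappa)}$.
\end{proof}

\begin{theorem}\label{thm:regular}
Let $g$ be regular to depth $j$, and let $S$ be open. Suppose that an interior path of length $j$ starts in $S$, and that $\dist(S,\cZ_{j-1})>0$ if $j\ge1$. If $T\le j$, then $\inf_M\eps_g(M)>0$. If $T>j$, then, for large $M$,
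\[
\eps_g(M)\asymp M^{-1/(4+\kappa_j)} .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:upper}(a), no experiment enters a small ball around the origin before time $j$. If $T\le j$, then $\underline H$ vanishes near zero, and Lemma~\ref{lem:dual} bounds $\Lambda_g$.

Let $T>j$. Lemma~\ref{lem:upper}(b) and \eqref{eq:compare} give the hypothesis of Lemma~\ref{lem:ball}(a). Since $Dg$ is surjective, we can solve backwards for a variation with $s_j=e_a$. The point $\bar z_0+hs_0$ lies in $S$ for small $h$. Lemma~\ref{lem:steer} with $a_0=\bar z_0$ then gives the hypothesis of Lemma~\ref{lem:ball}(b).
\end{proof}

This rate cannot be improved by longer experiments, by larger inputs, or by assuming bounded second derivatives.

\begin{proposition}\label{prop:lower}
Let $g$ be regular to depth $j$. Consider algorithms that make $N$ transitions in total, with no limit on the horizon, the inputs or the states. If $j\ge1$, suppose either that there is only one experiment, or that all experiments start in a set at positive distance from $\cZ_{j-1}$. For small $b>0$ and large $N$ there is $f_1=(g,v_1)$, with $f_1-f$ smooth and of $C^2$ norm at most $Cb$, such that every such algorithm has error at least $\frac b2N^{-1/(4+\kappa_j)}$ with probability at least $1/8$ under $f$ or $f_1$.
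\end{proposition}

\begin{proof}
Take a smooth $\chi$ supported in the unit ball, with $\chi(0)=0$ and $\|D\chi(0)\|=1$. Put $h=N^{-1/(4+\kappa_j)}$ and $f_1(z)=f(z)+bh^2\chi(z/h)e_n$. The two linearizations differ by $bh$. By Lemma~\ref{lem:upper}, the expected number of transitions that start within $h$ of the origin is at most $j+CNh^{\kappa_j}$. So \eqref{eq:kl} gives $\mathrm{KL}\le Cb^2\le\log2$, and Lemma~\ref{lem:aux}(a) applies.
\end{proof}

Finally, we remove resets altogether. The trajectory must then be able to return to a bounded set. We assume that, for a known norm $\|\cdot\|_*$ and known constants $\mu\in[0,1)$ and $L_*$,
\begin{equation}\label{eq:drift}
\|f(x,0)\|_*\le\mu\|x\|_*+L_*\qquad\text{for all }x\in\R^n .
\end{equation}
Let $B_0=\{x:(1-\mu)\|x\|_*\le L_*+1+\E\|(0,w_0)\|_*\}$.

\begin{theorem}\label{thm:single}
Suppose that \eqref{eq:drift} holds, that $g$ is regular to depth $J+1$, and that $\cX_J=\R^n$. Let $T>J$, let $U$ and $V$ be sufficiently large balls centered at zero, and let Assumptions~\ref{ass:rem} and~\ref{ass:smooth} hold with $S=B_0\times U$. For each $\delta\in(0,1)$, a variant of Algorithms~\ref{alg:data} and~\ref{alg:ls} uses a single trajectory of length $N$, from any fixed initial state and with inputs in $U$, and for large $N$ achieves
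\[
\|\hat\Theta-\Theta\|\le C_\delta\,N^{-1/(4+\kappa_J)}
\]
with probability at least $1-\delta$. It knows neither $f$ nor $\kappa_J$. The rate is optimal in the sense of Proposition~\ref{prop:lower}.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\delta$. It suffices to treat $\delta\le1/8$ and to obtain failure probability $3\delta$.

\emph{The variant.} Apply zero input until the state is in $B_0$, run one experiment from the current state, and repeat. Outside $B_0$, the expectation of $\|x\|_*$ decreases by at least one per step. The expected wait from $x$ is thus at most $\|x\|_*$. The state at the end of an experiment has bounded expected norm. By Markov's inequality, $N_1=\lfloor cN\rfloor$ experiments fit into $N$ steps with probability at least $1-\delta$. We analyze them as if they were always completed, with $M=N_1/\lambda$.

A design now receives $x_0\in B_0$ as an argument and chooses only the inputs and $\tau$. Say that it has value $\Lambda$ for a model $\tilde g$ if, for every $x_0\in B_0$,
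\begin{equation}\label{eq:balanced}
M\E_{\tilde g}\|\zeta\|^4\le1,\qquad M\E_{\tilde g}\zeta\zeta'\succeq\Lambda I,\qquad M\E_{\tilde g}\|\zeta\|^2\le9d\Lambda .
\end{equation}
For each model in $\cG_{N_1}$, fix a design and a value that is at least half the supremum of the attainable values. Run both algorithms with these designs.

\emph{A good design exists.} Fix $\bar x_0\in B_0$. Since $\cX_J=\R^n$, there is a path $\bar z_0,\dots,\bar z_J=0$ with $\bar z_0^x=\bar x_0$ and $\bar z_k\in\cZ_{J-k}$. Choose a variation $s$ with $s_J=e_a$. By Definition~\ref{def:reg}(i), there is a vector $\tilde s_0$ tangent to $\cZ_J$ with $\tilde s_0^x=s_0^x$. The map $Dg$ sends tangent vectors of $\cZ_{i+1}$ to tangent vectors of $\cY_i$, and these lift to $\cZ_i$. So $\tilde s_0$ extends to a variation with $\tilde s_J=0$. After subtracting it, we may assume $s_0^x=0$.

For $x_0$ near $\bar x_0$, a local section of $\cZ_J\to\R^n$ gives $a_0\in\cZ_J$ near $\bar z_0$ with $a_0^x=x_0$. The choice $u_0=a_0^u+hs_0^u$ makes $z_0=a_0+hs_0$. Finitely many such neighborhoods cover $B_0$. We take $U$ and $V$ large enough to contain in their interiors the inputs and noisy states of the corresponding paths. By Lemma~\ref{lem:steer}, from every $x_0\in B_0$ we can select a point within $h/(4\sqrt d)$ of $he_a$ with reference probability at least $ch^{\kappa_J}$, and select nothing otherwise.

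Take $h=M^{-1/(4+\kappa_J)}$. Let $g^\circ\in\cG_{N_1}$ be within $1/N_1$ of $g$; this model is never deleted. By \eqref{eq:pert} in the appendix, for large $N$ the same designs select points within $h/(2\sqrt d)$ of $he_a$ under $g^\circ$. The mixture in \eqref{eq:mix} then satisfies \eqref{eq:balanced} for $g^\circ$ with $\Lambda\ge ch^{-2}$. Hence every value $\Lambda_i$ used by the algorithm is at least $\Lambda_*:=ch^{-2}$.

\emph{The error.} Put $\Gamma=M^{-1}\sum_i\Lambda_i\ge\Lambda_*$. Steps 2 and 3 in the proof of Lemma~\ref{lem:pe} apply with \eqref{eq:balanced}. Its last inequality also bounds the sum of the conditional second moments from above. So, for large $N$ and with probability at least $1-\delta$,
\[
c\Gamma I\preceq ZZ'\preceq C\Gamma I,\qquad \sum_i\|\zeta_i\|^4\le C .
\]
The selected noises now affect later initial states, but each $\zeta_i$ is determined before its own noise. Apply Lemma~\ref{lem:aux}(c) to each noisy coordinate, with regularizer $\Lambda_*$. Since $Q\succeq c(ZZ'+\Lambda_*I)$, we get $\|WZ'Q^{-1/2}\|^2\le C(1+\log(\Gamma/\Lambda_*))$ outside a further event of probability $\delta$. By \eqref{eq:error},
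\[
\|\hat\Theta-\Theta\|^2\le C\,\frac{1+\log(\Gamma/\Lambda_*)}{\Gamma}\le\frac{C}{\Lambda_*}\le Ch^2 .\qedhere
\]
\end{proof}

\begin{remark}
We discuss what these results say about the design of experiments.

\textbf{The two classical rates:} If $S$ is a neighborhood of the origin, Lemma~\ref{lem:ball} applies with $\kappa=0$. The rate $N^{-1/4}$ of \cite{xin25} is therefore optimal. If the noise has full rank, $S$ is away from the origin, and $U$ and $V$ are neighborhoods of zero, then $j=1$ and $\kappa_1=n$. One-step experiments are then inconsistent, and two-step experiments attain the rate $N^{-1/(4+n)}$ of \cite{stone}.

\textbf{Effect of the feasible region:} For regular systems, the exponent depends on $S$ through the first set $\cZ_j$ that $S$ meets. The Euclidean distance from $S$ to the origin, once positive, affects only the constants. A distant region can thus give a faster rate than a nearby one.

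\textbf{Benefits of feedback:} For the generic systems of Lemma~\ref{lem:reg}(b), summing \eqref{eq:generic} gives the single-trajectory exponent
\[
\kappa_J=r\Big\lfloor\frac{n}{r+p}\Big\rfloor+\min\{r,\ n\bmod(r+p)\}.
\]
This is about $nr/(r+p)$, so the inputs remove a fraction of about $p/(r+p)$ of the state dimension from the rate. With one input and one noise channel, the rate is $N^{-1/(4+\lceil n/2\rceil)}$. For linear $g$, the geometric hypotheses of Theorem~\ref{thm:single} hold whenever the linearization is controllable by the input and the noise together.

\textbf{Scope:} The results concern sample complexity. Algorithm~\ref{alg:data} is not computationally efficient, and the constants in \eqref{eq:compare} can be exponential in $T/\sigma^2$. The perturbation in Theorem~\ref{thm:main}(b) respects the remainder condition but is not $C^2$. For regular systems, Proposition~\ref{prop:lower} supplies a smooth one.
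\end{remark}

\section{Examples}\label{sec:examples}

The examples are worked out analytically, with $\delta$ fixed.

\subsection{A pendulum with a noisy torque}

Take the discretized pendulum of \cite{xin25}, with noise in the velocity equation only:
\[
y_{k+1}=y_k+0.1\xi_k,\qquad \xi_{k+1}=\xi_k-0.98\sin y_k+0.1u_k+w_k .
\]
Here $\cZ_1$ is the plane $y+0.1\xi=0$, $\cZ_2=\R^3$, and $\ell_0=\ell_1=1$. Let $S$ be an open ball, and let $U$ and $V$ be large intervals centered at zero. Theorem~\ref{thm:regular} gives three regimes.
\begin{center}
\begin{tabular}{lcc}
Position of $S$ & Smallest sufficient $T$ & Optimal error\\ \hline
contains the origin & 1 & $N^{-1/4}$\\
away from the origin, meets the plane & 2 & $N^{-1/5}$\\
away from the plane & 3 & $N^{-1/6}$
\end{tabular}
\end{center}

\subsection{A nonlinearity that speeds up learning}

Let $m=r=p=1$, $g(z)=y+\xi+\xi^2$, $U=V=[-1,1]$ and $T\ge3$. Let $S$ be the open ball of radius $0.1$ around $(1/4,0,0)$. On $S$ we have $y_0>0.1$ and $y_1>0.1$. For $k\ge2$,
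\[
y_k=y_{k-1}-\tfrac14+\big(\xi_{k-1}+\tfrac12\big)^2 .
\]
Thus $|y_k|\le h$ has reference probability at most $C\sqrt h$, and $\|z_k\|\le h$ has reference probability at most $Ch^{3/2}$. Conversely, starting at the center of $S$ gives $y_2=(\xi_1+\frac12)^2$. Each ball in Lemma~\ref{lem:ball}(b) is then hit with probability at least $ch^{3/2}$.

So $\kappa=3/2$, and the optimal error is $N^{-2/11}$. If $g$ is replaced by its linearization $y+\xi$, Theorem~\ref{thm:regular} gives the slower rate $N^{-1/6}$. The exponent can therefore be fractional, and it is not determined by $\Theta$ and the constraints.

\subsection{Smoothness must grow with the dimension}\label{ex:smooth}

We show that no algorithm satisfies Theorem~\ref{thm:main}(a) in general when $t<2(d-2)/5$. Let $m=r=1$, $p=d-2$, $T=2$, $U=[-1,1]^p$, $V=[-1,1]$, $S=\{(1,0)\}\times U$ and $\Omega=[-2,2]^d$. Choose $10N$ disjoint balls of radius $\rho\asymp N^{-1/p}$ centered in $S$. For the $a$-th ball, let $g_a\in\cG$ be a bump supported in it, with height $\eta=c\rho^t$ at the center. Let $v_0=0$ and $v_1(z)=\chi(y)$, where $\chi$ is a fixed smooth function supported in $(-\frac12,\frac12)$, with $\chi(0)=0$ and nonzero derivative at zero.

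Run any algorithm on the system $(0,v_0)$. For some $a$, with probability at least $0.9$ no experiment starts in ball $a$. On that event, the systems $(g_a,v_0)$ and $(g_a,v_1)$ produce the same data as $(0,v_0)$, because $y_0=1$ and $y_1=0$ in every experiment. The error is thus at least a constant, with probability at least $0.45$, under one of them.

On the other hand, let $h=N^{-1/5}$. Knowing $g_a$, one can choose $u_0$ so that $y_1=\min\{\eta,h\}$, draw $u_1$ uniformly from $\{\pm he_i\}$, and select $z_1$ when $|\xi_1|\le h$. Then $\E_{g_a}\zeta\zeta'$ is diagonal and $\E_{g_a}\|\zeta\|^4\le9h^5$. After thinning, $\Lambda_{g_a}(M)\ge cN^{4/5}\min\{\eta,h\}^2$. This tends to infinity when $t<2p/5$, so $\eps_{g_a}(M)\to0$.

\section{Conclusion}\label{sec:conclusion}

An equilibrium need not be a feasible initial condition for its linearization to be learnable. The optimal error is the value of the design problem \eqref{eq:Lambda}, and ignorance of the dynamics costs only a constant factor. The exponent is rational for analytic systems, and it is given by \eqref{eq:kappa} for regular ones, with or without resets. We have not determined the logarithmic factor in Theorem~\ref{thm:analytic}, or the exact smoothness threshold between $2(d-2)/5$ and $d/2$. Efficient implementations and measurement noise also remain open.

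\section{Appendix}

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:aux}
(a) (Bretagnolle--Huber; see \cite{tsybakov}.) For probability laws $P_0,P_1$ and any event $E$, we have $P_0(E)+P_1(E^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$.

(b) (\cite{freedman}.) Suppose that martingale differences are bounded by $b$, and that their conditional variances sum to at most $s$. Then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2s+2bx))$.

(c) (\cite[Theorem 1]{abbasi}.) Let $\zeta_i\in\R^d$ be predictable, let $w_i\in\R$ be adapted and conditionally $\sigma^2$-sub-Gaussian, and let $\Lambda>0$. With probability at least $1-\delta$,
\[
\Big\|\Big(\Lambda I+\sum_i\zeta_i\zeta_i'\Big)^{-1/2}\sum_i\zeta_iw_i\Big\|^2\le\sigma^2\log\det\Big(I+\Lambda^{-1}\sum_i\zeta_i\zeta_i'\Big)+2\sigma^2\log\frac1\delta .
\]
\end{lemma}

We call a set or function \emph{definable} if it is globally subanalytic.

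\begin{lemma}[\cite{dries86,dries96}]\label{lem:omin}
Semialgebraic sets are definable, and so are restrictions to a closed cube of functions analytic near it. Anything specified from definable objects by a first-order formula is definable, and definable functions are Borel. A definable family of nonempty sets has a definable selection. In a definable family of subsets of $\R$, the number of connected components is bounded. As $\eps\downarrow0$, a nonnegative definable function of $\eps$ is either eventually zero or asymptotic to $c\eps^a$ with $a$ rational.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:dual}}

Suppose that $M\underline H(\eps)>1$. Let $\mathcal Q$ be the set of matrices $M\E_g\zeta\zeta'$ of feasible designs. It is bounded and convex.

Fix $\theta$ with $\|\theta\|=\eps$, and take a design with $M\E_g\psi_\theta(\zeta)^2\ge1$. Cancel its selection whenever $\psi_\theta(\zeta)=0$. Then $\|\zeta\|^4\le(\theta'\zeta)^2$ and $M\E_g(\theta'\zeta)^2\ge1$. Thin the design until the last inequality is an equality. The result is feasible, so $\mathcal Q$ contains a matrix $Q_\theta$ with $\theta'Q_\theta\theta=1$.

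By averaging, the kernel of an element of $\mathcal Q$ of maximal rank lies in the kernel of every element. Such an element is therefore positive definite. Let $Q_*$ maximize the determinant over the closure of $\mathcal Q$. First-order optimality gives $\tr(Q_*^{-1}Q)\le d$, and hence $Q\preceq dQ_*$, for every $Q\in\mathcal Q$. So $\theta'Q_*\theta\ge1/d$ whenever $\|\theta\|=\eps$. This proves $\Lambda_g(M)\ge1/(d\eps^2)$.

For the second claim, note that $(\theta'z)^2\le2\psi_\theta(z)^2+2\|z\|^4$. Taking expectations under feasible designs gives $\|\theta\|^2\Lambda_g(M)\le2MH(\theta)+2$. Now take the infimum over $\|\theta\|=\eps$. \qed

\subsection{Proof of Lemma \ref{lem:width}}

Let $P$ be the dimension of the space of polynomials of degree less than $t$ on $\R^d$. Since $d/t<2$, we can fix an integer $K\ge2P$ such that $\nu=K/(K-P)\le2$ satisfies $d\nu/t<2$.

Suppose that a subcube of $\Omega$ of side $\rho$, with $\rho^t\ge1/N$, contains $a_i$ for $K$ indices $i$ with $|\Delta_i(a_i)|>\eta$. On these indices, form the matrix whose $(i,l)$ entry is $\Delta_i(a_l)$ for $l\ge i$ and zero for $l<i$. It is triangular, so its determinant exceeds $\eta^K$ in absolute value.

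Its entries are within $1/N\le\rho^t$ of $\Delta_i(a_l)$. By Taylor's theorem, they are thus within $C\rho^t$ of the entries of a matrix of rank at most $P$. Hence all its singular values are at most $C$, and all but $P$ of them are at most $C\rho^t$. It follows that $\eta^K\le C\rho^{t(K-P)}$, that is, $\rho^t\ge2c_0\eta^\nu$ for a constant $c_0>0$.

For $\eta\le2L$, take $\rho^t=c_0\eta^\nu$, decreasing $c_0$ if necessary so that such subcubes fit in $\Omega$. Since $\nu\le2$, the condition $\rho^t\ge1/N$ holds when $\eta\ge CN^{-1/2}$. For such $\eta$, each subcube accounts for fewer than $K$ indices. Covering $\Omega$ by $C\rho^{-d}$ subcubes gives $\#\{i:|\Delta_i(a_i)|>\eta\}\le C\eta^{-d\nu/t}$. Therefore
\[
\sum_i\Delta_i(a_i)^2=\int_0^{2L}2\eta\,\#\{i:|\Delta_i(a_i)|>\eta\}\,d\eta\le N\cdot\frac{C}{N}+C\int_0^{2L}\eta^{1-d\nu/t}\,d\eta\le C .
\]
\qed

\subsection{Proof of Lemma \ref{lem:pe}}

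Suppose that trajectories $z_k$ of $g$ and $\tilde z_k$ of $\tilde g\in\cG$ share $z_0$ and all $\xi_k$ and $u_k$. Since $\tilde g$ is Lipschitz on $\Omega$, induction on $k<T$ gives
\begin{equation}\label{eq:pert}
\|z_k-\tilde z_k\|\le C\max_{l<k}\|g(z_l)-\tilde g(z_l)\| .
\end{equation}
This applies to one design run under two models with the same seed and the same $\xi_k$. In that case $\tau$ is also the same. We will also use that, for any two vectors,
\begin{equation}\label{eq:elem}
\zeta\zeta'\succeq\tfrac12\tilde\zeta\tilde\zeta'-\|\zeta-\tilde\zeta\|^2I,\qquad \|\zeta\|^4\le8\|\tilde\zeta\|^4+8\|\zeta-\tilde\zeta\|^4 .
\end{equation}

\emph{Step 1: the chosen designs have large value.} Let $g^\circ\in\cG_N$ be within $1/N$ of $g$. This model is never deleted. Take a design feasible for $g$. Under $g^\circ$ its selected point moves by at most $C/N$. By \eqref{eq:elem} and $M\le N$, thinning by a constant factor makes it feasible for $g^\circ$, and we get $\Lambda_{g^\circ}(M)\ge c\Lambda_g(M)-C$. Hence the value $\Lambda_i$ of the design in experiment $i$ satisfies $\Lambda_i\ge c\Lambda_g(M)-C$. Put $\Gamma=M^{-1}\sum_i\Lambda_i$. Then $\Gamma\ge\lambda(c\Lambda_g(M)-C)$.

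\emph{Step 2: the real points are close to the predicted ones.} Let $\tilde\zeta_i$ be the selected point computed under $g_i$ from the seed and the measured $\xi_k$ of experiment $i$. Set it to zero if nothing was selected. Among the transitions of experiment $i$ and the components of $g_i-g$, choose a starting point $a_i$ and a component $\Delta_i$ that maximize $|\Delta_i(a_i)|$. Since $g_i$ survived the earlier experiments, $|\Delta_i(a_l)|\le1/N$ for $l<i$. By \eqref{eq:pert} and Lemma~\ref{lem:width}, on every sample path,
\begin{equation}\label{eq:close}
\sum_i\|\zeta_i-\tilde\zeta_i\|^2\le C .
\end{equation}
If $m=0$, the left side is zero.

\emph{Step 3: concentration.} Let $\E_i$ denote expectation given the history before experiment $i$. By \eqref{eq:compare}, applied on each event $\{\tau=k\}$,
\[
\E_i\tilde\zeta_i\tilde\zeta_i'\succeq c\,\frac{\Lambda_i}{M}I,\qquad \E_i\|\tilde\zeta_i\|^4\le\frac CM .
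\]
The $\tilde\zeta_i$ are bounded. So for each entry of $\tilde\zeta_i\tilde\zeta_i'$, and for $\|\tilde\zeta_i\|^4$, the conditional variances sum to at most $CN/M=C\lambda$. Lemma~\ref{lem:aux}(b) and a union bound show that, with probability at least $1-\delta/2$,
\[
\Big\|\sum_i\big(\tilde\zeta_i\tilde\zeta_i'-\E_i\tilde\zeta_i\tilde\zeta_i'\big)\Big\|\le C\lambda,\qquad \sum_i\|\tilde\zeta_i\|^4\le C\lambda .
\]
By \eqref{eq:elem} and \eqref{eq:close}, we then have $ZZ'\succeq(c\Gamma-C\lambda)I$ and $\sum_i\|\zeta_i\|^4\le C\lambda$. Combining the first bound with Step 1 and with $ZZ'\succeq0$ gives $ZZ'+\lambda I\succeq c\lambda(1+\Lambda_g(M))I$. \qed

\subsection{Proof of Lemma \ref{lem:tame}}

The dynamic program for $H$ alternates suprema and integrals, and integrals do not preserve definability. We replace them by an operation that does.

Fix a compact interval $I_0$ with $V\subset I_0^r$, and normalize length and integration so that $|I_0|=1$. For a definable function $F(a,s)\in[0,1]$ with $s\in I_0$, let
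\[
(\mathsf JF)(a)=\sup\big\{\eta|I|:\ I\subset I_0\text{ an interval},\ \eta\ge0,\ F(a,\cdot)\ge\eta\text{ on }I\big\}.
\]
This function is definable, and $\mathsf JF\le\int F\,ds\le1$. By Lemma~\ref{lem:omin}, the sets $\{s:F(a,s)\ge\eta\}$ have a bounded number of components. Their measure is thus at most $\min\{1,C\,\mathsf JF/\eta\}$. Integrating against $\gamma\eta^{\gamma-1}d\eta$ gives, for all $\gamma\in(0,1)$,
\begin{equation}\label{eq:kolm}
\int F^\gamma\,ds\le\frac{C}{1-\gamma}(\mathsf JF)^\gamma .
\end{equation}

Extend $g$ by zero outside $\Omega$, which affects no experiment. For $\|\theta\|\le1$, define backwards $F_{T-1}(\theta,z)=\psi_\theta(z)^2$ and
\[
\begin{aligned}
\bar F_k(\theta,y,\xi)&=\mathbf 1_V(\xi)\sup_{u\in U}F_k(\theta,y,\xi,u),\\
F_{k-1}(\theta,z)&=\max\big\{\psi_\theta(z)^2,\ (\mathsf J_r\cdots\mathsf J_1\bar F_k)(\theta,g(z))\big\},
\end{aligned}
\]
where $\mathsf J_l$ acts on the $l$-th coordinate of $\xi$. Put $F_*(\theta)=\sup_{z\in S}F_0(\theta,z)$. All these functions are definable and take values in $[0,1]$.

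Consider the design that chooses $z_0$ and each $u_k$ definably so as to attain half of the corresponding supremum, and selects at the first time when $F_k=\psi_\theta^2$. Backward induction with $\mathsf JF\le\int F$ shows that $H(\theta)\ge cF_*(\theta)$.

Conversely, take any design, and suppose that it has not selected before time $k$. Backward induction with \eqref{eq:kolm} bounds the conditional expectation of $|\psi_\theta(\zeta)|^{2\gamma}$ at time $k$ by $(C/(1-\gamma))^{r(T-1-k)}F_k(\theta,z_k)^\gamma$. Since $\psi_\theta^2\le|\psi_\theta|^{2\gamma}$, we obtain
\[
c\,\underline F(\eps)\le\underline H(\eps)\le\Big(\frac{C}{1-\gamma}\Big)^{r(T-1)}\underline F(\eps)^\gamma,\qquad\text{where }\underline F(\eps)=\inf_{\|\theta\|=\eps}F_*(\theta).
\]
The function $\underline F$ is definable. If it vanishes near zero, so does $\underline H$. Otherwise $\underline F(\eps)\asymp\eps^a$ with $a$ rational, and $a\ge4$ because $\underline H(\eps)\le\eps^4$. Take $\kappa=a-4$ and $\gamma=1-1/\log(1/\eps)$. \qed

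\subsection{Proof of Lemma \ref{lem:ball}}

(a) The bounds on the size and support of $\psi_\theta$ give $\underline H(\eps)\le C\eps^{4+\kappa}$. Apply Lemma~\ref{lem:dual} with $\eps=cM^{-1/(4+\kappa)}$.

(b) In the $a$-th design, cancel the selection outside the stated ball. Thin it so that it selects with probability exactly $P=c_1h^\kappa$, where $c_1\le1/6$ is a small constant. Mix the $d$ designs uniformly. In the $a$-th ball we have $\|\zeta\|\le3h/2$ and, by \eqref{eq:elem}, $\zeta\zeta'\succeq\frac{h^2}{2}e_ae_a'-\frac{h^2}{4d}I$. Therefore
\begin{equation}\label{eq:mix}
\E_g\|\zeta\|^4\le6Ph^4,\qquad \E_g\zeta\zeta'\succeq\frac{Ph^2}{4d}I,\qquad \E_g\|\zeta\|^2\le\frac94Ph^2 .
\end{equation}
For $h=M^{-1/(4+\kappa)}$, this design is feasible and has value at least $c_1h^{-2}/(4d)$. \qed

\subsection{Proof of Lemma \ref{lem:reg}}

For a surjective matrix $G$, let $\bar\cZ_i,\bar\cX_i,\bar\cY_i$ be the subspaces that \eqref{eq:flag} assigns to $z\mapsto Gz$. The projections between them are surjective linear maps, so Definition~\ref{def:reg}(i) holds.

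Call a set an \emph{$\eta$-graph} over a subspace if it is the graph of a $C^1$ map from the subspace to its orthogonal complement, with Lipschitz constant at most $C\eta$. We claim that Definition~\ref{def:reg}(ii) holds, with the exponent $\ell_i$ of $G$, whenever $\cX_i$ is an $\eta$-graph over $\bar\cX_i$ and $\eta$ is small.

Indeed, $\cX_i$ is then the zero set of $\Psi=\Pi^\perp-\phi$, where $\Pi^\perp$ is the projection onto $\bar\cX_i^\perp$ and $\phi$ is $C\eta$-Lipschitz. On $\{0\}\times\R^r$, the kernel of $\Pi^\perp$ has dimension $\dim\bar\cX_i-\dim\bar\cY_i$, so its rank there is $\ell_i$. Hence $\Psi$ is uniformly bi-Lipschitz along the translates of an $\ell_i$-dimensional subspace of $\xi$-directions. Points within $h$ of $\cX_i$ satisfy $\|\Psi\|\le Ch$, and Fubini's theorem proves the claim. Taking $\eta=0$ proves (a).

For (b), put $q=r+p=d-m$. Consider the condition that $G$ is surjective and that all projections $\bar\cZ_i\to\R^n$ and $\bar\cX_i\to\R^m$ have maximal rank. Where it holds for smaller indices, the subspace in question depends algebraically on $G$. By induction the condition is Zariski open; only finitely many indices matter. It holds for the shift $Gz=(z_{q+1},\dots,z_d)$, where the subscripts denote coordinates. For this map, $\bar\cZ_i$ is spanned by the first $\min\{d,iq\}$ basis vectors. So, outside a proper algebraic subset, $\dim\bar\cX_i=\min\{n,iq\}$ and $\dim\bar\cY_i=\min\{m,iq\}$. This gives \eqref{eq:generic}.

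Fix such a $G$, and let $\sup\|Dg-G\|\le\eta$ with $\eta$ small. Then $Dg\,Dg'\succeq cI$. The contraction principle and the implicit function theorem give three facts.
\begin{enumerate}
\item The preimage under $g$ of an $\eta$-graph over $\bar\cY_i$ is an $\eta$-graph over $G^{-1}\bar\cY_i$. Indeed, it is the zero set of a surjective linear map with kernel $G^{-1}\bar\cY_i$, plus a $C\eta$-Lipschitz map.
\item A linear map that is injective on a subspace sends an $\eta$-graph over it diffeomorphically onto an $\eta$-graph over its image.
\item A linear map that sends a subspace onto the whole target restricts to a surjective submersion on any $\eta$-graph over that subspace.
\end{enumerate}
Each of our projections has maximal rank, so it falls under the second or third fact. By induction, $\cZ_i,\cX_i,\cY_i$ are $\eta$-graphs over the corresponding subspaces, and Definition~\ref{def:reg}(i) holds. The induction ends when $\cZ_i=\R^d$. Condition (ii) follows from the claim above. \qed

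\subsection{Proof of Lemma \ref{lem:upper}}

(a) Given $z$ and $y$, solve $\dot\gamma=Dg'(Dg\,Dg')^{-1}(y-g(z))$ on $[0,1]$ with $\gamma(0)=z$, evaluating $Dg$ at $\gamma$. The field is continuous and bounded by $C\|y-g(z)\|$, so a solution exists. It satisfies $g(\gamma(1))=y$. Hence
\[
\dist(z,\cZ_{i+1})\le C\dist(g(z),\cY_i).
\]
Since $g(z_{k-i-1})=y_{k-i}$, we get $\dist(z_{k-i-1},\cZ_{i+1})\le C\dist(z_{k-i},\cZ_i)$. Induction on $i$ proves (a).

(b) On the stated event, (a) shows that for each $i<j$ the state produced by transition $s-1-i$ is within $Ch$ of $\cX_i$. Given everything before that transition, the $y$-part of this state is determined, and its $\xi$-part is Gaussian with covariance $\sigma^2I$. Sum Definition~\ref{def:reg}(ii) over a grid of unit cubes, weighted by the maximum of the Gaussian density on each cube. This bounds the conditional probability by $Ch^{\ell_i}$, whatever the mean. Multiplying the $j$ bounds gives $Ch^{\kappa_j}$. \qed

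\subsection{Proof of Lemma \ref{lem:steer}}

Note that $\bar z_k\in\cZ_{j-k}$. We choose radii $\rho_j=\eta,\rho_{j-1},\dots,\rho_0=\rho$ backwards. We construct points $a_k$, determined by $a_0,\xi_1,\dots,\xi_k$, and aim to maintain
\begin{equation}\label{eq:inv}
a_k\in\cZ_{j-k},\qquad \|a_k-\bar z_k\|\le\rho_k,\qquad \|z_k-a_k-hs_k\|\le\rho_kh .
\end{equation}
This holds at $k=0$. At $k=j$ it gives the desired event, because $a_j=0$. Put $i=j-k-1$. It suffices to show that, given $\rho_{k+1}$, some $\rho_k$ makes \eqref{eq:inv} pass from $k$ to $k+1$ with conditional probability at least $ch^{\ell_i}$.

The fiber $\{\xi:(\bar y_{k+1},\xi)\in\cX_i\}$ is a manifold of dimension $r-\ell_i$. Split $\xi=(\xi^\flat,\xi^\sharp)$ orthogonally, with $\xi^\flat$ along its tangent space at $\bar\xi_{k+1}$. The map $x\mapsto(y,\xi^\flat)$ from $\cX_i$ to $\cY_i\times\R^{r-\ell_i}$ has an invertible derivative at $\bar x_{k+1}$. Compose its local inverse with a local section of $\cZ_i\to\cX_i$ through $\bar z_{k+1}$. This gives a continuous map $\Phi(y,\xi^\flat)\in\cZ_i$, defined near $(\bar y_{k+1},\bar\xi^\flat_{k+1})$ in $\cY_i\times\R^{r-\ell_i}$. It preserves the coordinates $(y,\xi^\flat)$ and equals $\bar z_{k+1}$ at that point.

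We have $g(a_k)\in\cY_i$. After observing $\xi_{k+1}$, set
\[
a_{k+1}=\Phi\big(g(a_k),\ \xi_{k+1}^\flat-hs_{k+1}^\flat\big),\qquad u_{k+1}=a_{k+1}^u+hs_{k+1}^u .
\]
Require $\xi_{k+1}^\flat$ to lie in a small fixed ball around $\bar\xi^\flat_{k+1}$, and take $\rho_k$ and $h$ small. Then $a_{k+1}$ is defined and lies within $\rho_{k+1}$ of $\bar z_{k+1}$, and $u_{k+1}\in U$. If any requirement fails, the remaining inputs are set to a fixed point of $U$.

The vector $z_{k+1}-a_{k+1}-hs_{k+1}$ has zero $\flat$-part and zero $u$-part. Its $y$-part is
\[
g(z_k)-g(a_k)-hDg(\bar z_k)s_k .
\]
By \eqref{eq:inv} and the continuity of $Dg$, this has norm at most $\rho_{k+1}h/2$ when $\rho_k$ and $h$ are small. Its $\sharp$-part has norm at most $\rho_{k+1}h/2$ when $\xi_{k+1}^\sharp$ lies in an $\ell_i$-dimensional ball of that radius, whose center is determined by the past and by $\xi^\flat_{k+1}$. The values of $\xi_{k+1}$ that meet both requirements lie near $\bar\xi_{k+1}$, and hence in $V$. By Fubini's theorem, they have volume at least $ch^{\ell_i}$. Multiplying over $k=0,\dots,j-1$ gives $ch^{\kappa_j}$. \qed

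\end{document}
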